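\documentclass[12pt,a4paper]{article}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathbb{D}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Smc}{\mathcal{S}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ip}[1]{\lfloor #1 \rfloor}
\newcommand{\vep}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Sgn}{Sgn}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\title{Optimal directions for half-space tests\\ for change-point detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

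\begin{document}
\maketitle

\begin{abstract}
The half-space tests for change-point detection of Holmes, Kojadinovic and Quessy are computed from $m$ directions spread uniformly over the sphere. We determine how much can be gained by placing the directions differently. The dimension $d \geq 2$ is fixed, the observations are independent with uniformly bounded densities on the unit cube, and a change is measured by the uniform distance between the two distribution functions. The largest change that leaves all $m$ projections unaltered is of order $m^{-1/(d-1)}$ for a uniform grid. It is at least of order $m^{-d/(d-1)}$ for every set of $m$ directions, and an explicit set attains this bound. For a single change at a fixed fraction of the sample, the exact detection rates of the Kolmogorov--Smirnov versions of the tests are deduced. Fewer than $\sqrt{n}$ well-placed directions give the same rate as the whole sphere, whereas a uniform grid needs the $d$th power of the optimal number. Random directions drawn independently of the data cannot improve the exponent, and a simple random scheme attains it up to a logarithmic factor.
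\end{abstract}

\section{Introduction}

Let $d \geq 2$ be fixed and consider independent random vectors $X_1,\dots,X_n$ in $\R^d$. We are interested in the power of nonparametric tests of
$$
H_0: \ X_1,\dots,X_n \mbox{ are identically distributed}
$$
against alternatives of the form
\begin{equation}
\label{H1}
H_1: \ X_i \mbox{ has law } P_1 \mbox{ for } i \leq \ip{nt} \mbox{ and law } P_2 \neq P_1 \mbox{ for } i > \ip{nt}.
\end{equation}
The fraction $t \in (0,1)$ is fixed but unknown, while $P_1$ and $P_2$ may depend on $n$.

The test of \citet{GomHor99} compares the empirical c.d.f.s on either side of each candidate change-point, and thus works with lower-left orthants. \citet{HolKojQue13} extended it to general Donsker classes. In their experiments, half-spaces often gave much higher power than orthants, and a half-space test is their recommendation for multivariate data. To compute it, they replace the supremum over all directions by a maximum over $m$ uniformly spaced ones. Their theory concerns the exact supremum. This leaves two questions. Which of the changes seen by the c.d.f.\ are still detected with $m$ directions? And could the same number of directions be put to better use?

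Finitely many projections have been studied from several points of view. In statistics, directions are often drawn at random \citep[see e.g.][]{BerMil86,CueFraRan06}. Conditions under which projections determine a law are given by \citet{BelMasRan97} and, for finite point sets, by \citet{LesSor26}. In tomography, functions whose projections vanish in given directions are called ghosts, and it is classical that $m$ well-spread directions resolve details down to a scale of order $m^{-1/(d-1)}$ \citep{Log75,Lou84,Nat86}. For laws with finitely many common projections, \citet{KhaKle94} and \citet{KleRac96} bound distances between smoothed densities and weak metrics. The same scale $m^{-1/(d-1)}$ governs the dual problem of approximating Sobolev classes by sums of $m$ ridge functions, where a free choice of directions does not improve the order \citep{Pet98,Mai99}, although it does help for harmonic functions in the plane \citep{Osk08}. Finally, when all the projections are close, transport distances are controlled under moment conditions \citep{BobGot24,NilShk26}, but the c.d.f.s can remain far apart unless the laws are restricted \citep{Zai94}. We are not aware of an earlier determination of the best directions for the distance between c.d.f.s.

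In this work, both questions are answered for laws with uniformly bounded densities on $[0,1]^d$, the size of a change being the uniform distance between the two c.d.f.s. For this distance, the classical scale $m^{-1/(d-1)}$ is exact for uniform grids. Our main result is that well-placed directions achieve its $d$th power, and that no $m$ directions do better. Writing
\begin{equation}
\label{delta}
\kappa = 2 \ip{d/2} \qquad \mbox{and} \qquad \delta_n = n^{-1/2} (\log n)^{\kappa},
\end{equation}
we obtain the following exact orders for the half-space tests of Kolmogorov--Smirnov type.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Directions & Detection rate & Least $m$ giving the rate $\delta_n$ \\
\hline
whole sphere & $\delta_n$ & \\
uniform grid of size $m$ & $\delta_n + m^{-1/(d-1)}$ & $\delta_n^{-(d-1)}$ \\
best deterministic set of size $m$ & $\delta_n + m^{-d/(d-1)}$ & $\delta_n^{-(d-1)/d}$ \\
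\hline
\end{tabular}
\end{center}
Up to logarithms, $n^{1/4}$ directions thus replace $n^{1/2}$ in the bivariate case, and $n^{1/3}$ replace $n$ in the trivariate case. Below each rate, there are alternatives against which the power tends to the asymptotic level.

The deterministic inequalities and the construction of the directions are given in Section~\ref{theory}. Section~\ref{tests} derives the detection rates and treats random directions. Section~\ref{practice} discusses practical consequences and limitations. The proofs are collected in the appendix.

\section{Theoretical results for finitely many directions}
\label{theory}

\subsection{Notation and setting}

Fix $K \geq 2$ and let $\PP$ be the set of laws on $[0,1]^d$ having a density bounded by $K$. The uniform law on $[0,1]^d$ is denoted by $P_U$, the Euclidean norm by $\|\cdot\|$ and the unit sphere of $\R^d$ by $\Smc_d$. A {\em set of directions} is a nonempty subset $A$ of $\Smc_d$. For a finite signed measure $\nu$ of total mass zero, let
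$$
\|\nu\|_\OO = \sup_{x \in \R^d} |\nu\{y : y \leq x\}| \qquad \mbox{and} \qquad \|\nu\|_A = \sup_{a \in A} \sup_{b \in \R} |\nu\{y : a^\top y \leq b\}|.
$$
Thus $\|P_1 - P_2\|_\OO$ is the uniform distance between the c.d.f.s, and $\|P_1 - P_2\|_A = 0$ means that $P_1$ and $P_2$ have the same projection on every $a \in A$.

Since $a$ and $-a$ play the same role, angles are measured by $\angle(a,a') = \arccos |a^\top a'|$. Given $\Lambda \geq 1$, we call a set $A$ of $m$ directions {\em $\Lambda$-uniform} if any two of its elements make an angle of at least $\Lambda^{-1} m^{-1/(d-1)}$, and every point of $\Smc_d$ is within an angle $\Lambda m^{-1/(d-1)}$ of $A$. For instance, $m$ equally spaced directions on a half-circle are $2$-uniform.

The letters $c$ and $C$ denote positive constants which may change from line to line. Unless otherwise indicated, they depend only on $d$, on $K$ and, where it appears, on $\Lambda$.

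\subsection{Uniform grids}

The first result describes the discretization used by \citet{HolKojQue13}. Recall that $\kappa$ is defined in~(\ref{delta}).

\begin{thm}
\label{thm_unif}
Let $A$ be a $\Lambda$-uniform set of $m \geq 2$ directions.
\begin{enumerate}[(i)]
\item For all $P_1,P_2 \in \PP$ and all $m' \in [2,m]$,
$$
\|P_1 - P_2\|_\OO \leq C \left\{ (\log m')^\kappa \|P_1 - P_2\|_A + (m')^{-1/(d-1)} \right\}.
$$
\item There exists $P \in \PP$ such that $\|P - P_U\|_A = 0$ and $\|P - P_U\|_\OO \geq c\, m^{-1/(d-1)}$.
\end{enumerate}
\end{thm}

Part~(ii) holds whether or not the grid contains the coordinate axes.

\subsection{Optimal directions}
\label{design}

The following heuristic, which is not used in the proofs, indicates where a uniform grid loses. A perturbation of the density oscillating at frequency $\zeta \in \R^d$ moves the c.d.f.\ by about $\prod_j \max(1,|\zeta_j|)^{-1}$. It is visible only from directions within an angle of about $1/\|\zeta\|$ of $\zeta$. To see all changes of size $\vep$, one should therefore resolve frequencies up to $1/\vep$ near the axes, but only up to $\vep^{-1/d}$ near the diagonals. The relevant frequencies form a hyperbolic cross \citep[see e.g.][]{DunTemUll18}, and the directions should accumulate near the coordinate hyperplanes.

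Here is the construction. Let $\LL$ be the set of $l \in \Z^d$ with $\min_j l_j = 0$. For $l \in \LL$, write $|l| = \sum_j l_j$, let $i(l)$ be the first index $i$ with $l_i = 0$, and let
$$
\phi_l(p) = \sum_{j=1}^d |p - l_j|, \qquad p \in \R.
$$
Put $\gamma = 1/\{d^2(d+1)\}$. For an integer $q \geq 1$, define the compact, possibly empty, intervals
\begin{equation}
\label{Il}
I_l = \{ p \in \R : \phi_l(p) \leq dq + \gamma |l| \}, \qquad l \in \LL.
\end{equation}
When $I_l \neq \emptyset$, let $p_l = \max I_l$ and, with $x_+ = \max(x,0)$,
$$
M_{l,j} = 2^{(p_l - l_j)_+ + \gamma |l|}, \qquad j \neq i(l).
$$
For each such $l$, divide the $(d-1)$-dimensional box
$$
\left\{ v \in \R^d : v_{i(l)} = 1 \mbox{ and } |v_j| \leq 5 \cdot 2^{-l_j} \mbox{ for } j \neq i(l) \right\}
$$
into congruent cells by cutting its $j$th side into $\lceil 60\, d\, M_{l,j} \rceil$ equal parts. These are the {\em cells of order $q$}. We shall see that there are at most $C_1 2^{(d-1)q}$ of them, where $C_1$ depends only on $d$. Given $m \geq 2$, take the largest $q \geq 1$ with $C_1 2^{(d-1)q} \leq m$, and let $A_m^\star$ consist of the centers of the cells of order $q$, scaled to unit length. If there is no such $q$, let $A_m^\star$ be any single direction.

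\begin{thm}
\label{thm_opt}
Let $m \geq 2$.
\begin{enumerate}[(i)]
\item The set $A_m^\star$ has at most $m$ elements and, for all $P_1,P_2 \in \PP$,
$$
\|P_1 - P_2\|_\OO \leq C \left\{ (\log m)^\kappa \|P_1 - P_2\|_{A_m^\star} + m^{-d/(d-1)} \right\}.
$$
\item For every set $A$ of at most $m$ directions, there exists $P \in \PP$ such that $\|P - P_U\|_A = 0$ and $\|P - P_U\|_\OO \geq c\, m^{-d/(d-1)}$.
\item Let $A$ consist of $m$ independent copies of $W/\|W\|$, where
\begin{equation}
\label{recipe}
W_j = \sign(U_j)\, |U_j|^{d+1}, \qquad j \in \{1,\dots,d\},
\end{equation}
and $U_1,\dots,U_d$ are independent and uniform on $[-1,1]$. With probability at least $1 - 1/m$, simultaneously for all $P_1,P_2 \in \PP$,
$$
\|P_1 - P_2\|_\OO \leq C \left\{ (\log m)^\kappa \|P_1 - P_2\|_A + \left( \frac{\log m}{m} \right)^{d/(d-1)} \right\}.
$$
\end{enumerate}
\end{thm}

In particular, the quantity
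$$
\inf_{|A| \leq m} \ \sup \left\{ \|P_1 - P_2\|_\OO : P_1,P_2 \in \PP, \ \|P_1 - P_2\|_A = 0 \right\}
$$
is of exact order $m^{-d/(d-1)}$, with no logarithmic factor. For testing, it also matters that the coefficient of $\|P_1 - P_2\|_{A_m^\star}$ in~(i) is only logarithmic in $m$. Although many of the directions are nearly parallel, the gain therefore survives sampling error.

\section{Tests for change-point detection based on $m$ directions}
\label{tests}

Let $\HH$ be the class of functions $f_{a,b}(y) = \1(a^\top y \leq b)$ with $a \in \Smc_d$ and $b \in [-\infty,\infty]$. Let $\P_n f = n^{-1} \sum_{i=1}^n f(X_i)$ and $\lambda_n(s) = \ip{ns}/n$. Fix $N \geq 1$ and let $\xi_i^{(j)}$, $i \leq n$, $j \leq N$, be independent standard normal variables, independent of the data. For $s \in [0,1]$ and $f \in \HH$, the test process of \citet{HolKojQue13} and the multiplier replicates which they favor can be written as
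\begin{align*}
\D_n(s,f) &= \frac{1}{\sqrt{n}} \sum_{i=1}^n \{ \1(i \leq ns) - \lambda_n(s) \} f(X_i), \\
\check{\D}_n^{(j)}(s,f) &= \frac{1}{\sqrt{n}} \sum_{i=1}^n \{ \1(i \leq ns) - \lambda_n(s) \} \, \xi_i^{(j)} \{ f(X_i) - \P_n f \}.
\end{align*}
Given a set of directions $A$, let $V_{n,k} = \sup_{a \in A} \sup_b |\D_n(k/n,f_{a,b})|$ and let $V_n$ be either of
$$
V_{n,\vee} = \max_{1 \leq k \leq n-1} V_{n,k} \qquad \mbox{and} \qquad V_{n,+} = \frac{1}{n} \sum_{k=1}^{n-1} V_{n,k}.
$$
The second statistic is the one recommended by \citet{HolKojQue13}, and our results apply to both. Let $\check V_n^{(j)}$ be the same statistic computed from $\check{\D}_n^{(j)}$. For a fixed $\alpha \in (0,1)$, the {\em test based on $A$} rejects $H_0$ when
$$
\frac{1}{N} \sum_{j=1}^N \1( \check V_n^{(j)} \geq V_n ) \leq \alpha.
$$
If $V_n$ and its replicates were i.i.d.\ with a continuous law, this would happen with probability $\alpha_N = (\ip{N\alpha} + 1)/(N+1)$.

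We say that a sequence of such tests has {\em detection rate} $r_n$ if the following two statements hold for the alternatives~(\ref{H1}) and all positive sequences $\vep_n$:
\begin{enumerate}[(a)]
\item if $\vep_n / r_n \to \infty$, the power tends to one along every sequence of pairs $P_{1,n},P_{2,n} \in \PP$ with $\|P_{1,n} - P_{2,n}\|_\OO \geq \vep_n$;
\item if $\vep_n / r_n \to 0$, the power tends to $\alpha_N$ along some sequence of pairs $P_{1,n},P_{2,n} \in \PP$ with $\|P_{1,n} - P_{2,n}\|_\OO \geq \vep_n$ for all large $n$.
\end{enumerate}

\begin{thm}
\label{thm_rates}
Let $m_n \geq 2$ be any sequence of integers, and let $\delta_n$ be as in~(\ref{delta}).
\begin{enumerate}[(i)]
\item The test based on $\Smc_d$ has detection rate $\delta_n$.
\item For fixed $\Lambda$, the test based on a $\Lambda$-uniform set of $m_n$ directions has detection rate $\delta_n + m_n^{-1/(d-1)}$.
\item The test based on $A^\star_{m_n \wedge n}$ has detection rate $\delta_n + m_n^{-d/(d-1)}$.
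\item For every deterministic sequence of sets of at most $m_n$ directions, statement~(b) holds with $r_n = \delta_n + m_n^{-d/(d-1)}$.
\end{enumerate}
\end{thm}

The table in the introduction follows by comparing the two terms of each rate. By~(i), the logarithmic factor in $\delta_n$ is not caused by discretization.

The alternatives behind~(iv) are built from the directions, so one might hope to escape them by drawing the directions at random. The next result shows that this leaves both exponents unchanged.

\begin{prop}
\label{prop_random}
Let $A_n$ consist of $m_n$ random directions with an arbitrary joint law, independent of the data and of the multipliers, and let $\eta > 0$. There is a deterministic sequence of pairs in $\PP$, with
$$
\|P_{1,n} - P_{2,n}\|_\OO \geq n^{-\eta} m_n^{-d/(d-1)}
$$
for all large $n$, along which the power of the test based on $A_n$ tends to $\alpha_N$. If each direction is uniformly distributed on $\Smc_d$, the same holds with $n^{-\eta} m_n^{-1/(d-1)}$ on the right.
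\end{prop}

\section{Practical recommendations and limitations}
\label{practice}

When a half-space test is used in place of a test based on the c.d.f., the results suggest generating the directions from~(\ref{recipe}) instead of spreading them uniformly. The statistic and its replicates are computed exactly as before, at the same cost. One may also devote half of the directions to a uniform grid, so as to remain sensitive to changes that are large for half-spaces but small for orthants. Adding directions can only increase $\|\cdot\|_A$, so the upper bounds of Theorem~\ref{thm_opt} are then preserved up to constants.

These are worst-case statements about orders of magnitude, for bounded densities on the unit cube. The constants have not been optimized and no simulations were carried out. In particular, no gain is claimed for the values $m = 8$ and $m = 32$ used by \citet{HolKojQue13}. Their Cram\'er--von Mises statistics and directions chosen from the data are not covered.

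\appendix

\section{Proofs}

\subsection{Two lemmas for the upper bounds}
\label{upper}

Let $\MM$ be the set of signed measures on $[-1,1]^d$ with total mass zero and a density bounded by $K$ in absolute value, and let $\Sgn(y) = \prod_j \sign(y_j)$. For $x \in [0,1]^d$ and almost every $y$,
$$
\1(0 \leq y \leq x) = 2^{-d} \prod_{j=1}^d \{ \sign(y_j) - \sign(y_j - x_j) \}.
$$
Expanding the product gives, for $P_1,P_2 \in \PP$,
\begin{equation}
\label{reduction}
\|P_1 - P_2\|_\OO \leq \sup_{x \in [0,1]^d} \left| \int \Sgn \dd \nu_x \right|,
\end{equation}
where $\nu_x$ is the image of $P_1 - P_2$ under $y \mapsto y - x$. As $\nu_x \in \MM$ and $\|\nu_x\|_A = \|P_1 - P_2\|_A$, it suffices to bound $|\int \Sgn \dd\nu|$ for $\nu \in \MM$.

We do so by writing $\Sgn$ as a mixture of ridge functions and keeping track of their variation, in the spirit of the variation with respect to half-spaces of \citet{Bar92}. For a Schwartz function $R$, Fubini's theorem gives $\int R(v^\top y) \dd \nu(y) = - \int R'(b) \, \nu\{y : v^\top y \leq b\} \dd b$. Hence
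\begin{equation}
\label{ridge}
\left| \int R(v^\top y) \dd \nu(y) \right| \leq
\begin{cases}
\|R'\|_1 \|\nu\|_A & \mbox{if $v$ is a multiple of an element of $A$,} \\
C \|R'\|_1 & \mbox{for every } v \in \R^d.
\end{cases}
\end{equation}

Say that a function on $\R$ has {\em bandwidth} $B$ if it is the Fourier transform of a finite complex measure on $[-B,B]$. Bernstein's inequality states that such a function $F$ satisfies $\|F'\|_\infty \leq B \|F\|_\infty$. Let $E_i = \{v \in \R^d : v_i = 1\}$. The first lemma is a localized form of the classical argument which derives sampling inequalities from Bernstein's inequality.

\begin{lem}
\label{sampling}
Let $\nu \in \MM$, let $R$ be a real Schwartz function of bandwidth $B$, and let $v^0 \in E_i$. Let $M \geq 1$ and, for $j \neq i$, let $\sigma_j > 0$ and $M_j \geq \max(M, B \sigma_j/2)$. Suppose that, for every $v \in E_i$ with $|v_j - v_j^0| \leq \sigma_j/8$ for all $j \neq i$, some multiple $v' \in E_i$ of an element of $A$ satisfies $|v'_j - v_j| \leq \sigma_j/(6 d M_j)$ for all $j \neq i$. Then, for every $J \geq 1$,
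$$
\left| \int R\{(v^0)^\top y\} \dd \nu(y) \right| \leq \|R'\|_1 \left( 2 \|\nu\|_A + C_J M^{-J} \right),
$$
where $C_J$ depends only on $d$, $K$ and $J$.
\end{lem}

\begin{proof}
Let $w$ be the characteristic function of an even $C^\infty$ probability density supported in $[-1,1]$. It is a real Schwartz function of bandwidth one with $|w| \leq w(0) = 1$. Define
$$
F(v) = \int R(v^\top y) \dd \nu(y) \times \prod_{j \neq i} w\{ M (v_j - v_j^0)/\sigma_j \}, \qquad v \in E_i.
$$
The quantity to be bounded is $|F(v^0)|$. By~(\ref{ridge}), $F$ vanishes at infinity, so $|F|$ attains its maximum at some $v$. If $|v_j - v_j^0| > \sigma_j/8$ for some $j$, the decay of $w$ gives $\|F\|_\infty \leq C_J M^{-J} \|R'\|_1$.

Otherwise, take $v'$ as in the assumption. Since $|y_j| \leq 1$ on the support of $\nu$, the function $F$ has bandwidth $B + M/\sigma_j \leq 3 M_j/\sigma_j$ in the variable $v_j$. By Bernstein's inequality and~(\ref{ridge}),
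$$
\|F\|_\infty \leq |F(v')| + \sum_{j \neq i} \frac{3 M_j}{\sigma_j} \frac{\sigma_j}{6 d M_j} \|F\|_\infty \leq \|R'\|_1 \|\nu\|_A + \frac{1}{2} \|F\|_\infty,
$$
and the claim follows.
\end{proof}

Because one coordinate of $l \in \LL$ vanishes, the triangle inequality gives
\begin{equation}
\label{phi}
\max(|p|, l_1,\dots,l_d) \leq \phi_l(p).
\end{equation}
In the next lemma, the intervals need not be those in~(\ref{Il}).

\begin{lem}
\label{decomposition}
Let $\nu \in \MM$ and $q \geq 1$. For each $l \in \LL$, let $I_l$ be a compact, possibly empty, interval on which $\phi_l \leq 2dq$. Suppose that $\Delta \geq 0$ satisfies
$$
\left| \int R(v^\top y) \dd \nu(y) \right| \leq \Delta \|R'\|_1
$$
whenever $I_l \neq \emptyset$, $v \in E_{i(l)}$, $|v_j| \leq 4 \cdot 2^{-l_j}$ for all $j$, and $R$ is a real Schwartz function of bandwidth $2^{1 + \max I_l}$. Then
$$
\left| \int \Sgn \dd \nu \right| \leq C q^\kappa \Delta + C \sum_{l \in \LL} \int_{\R \setminus I_l} 2^{-\phi_l(p)} \dd p.
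$$
\end{lem}

\begin{proof}
We start from a Littlewood--Paley decomposition of the sign function. Fix an even $C^\infty$ function $\chi$, nonincreasing on $[0,\infty)$, equal to one on $[-1,1]$ and to zero outside $[-2,2]$. Let
\begin{equation}
\label{S}
S(z) = \frac{1}{\pi} \int_\R \chi(\omega) \frac{\sin(\omega z)}{\omega} \dd \omega, \qquad z \in \R.
\end{equation}
Then $S$ is odd, $S'$ is a Schwartz function and $S(\pm \infty) = \pm 1$. The function $\psi(\omega) = \{\chi(\omega) - \chi(2\omega)\}/\omega$ is smooth, odd and supported in $1/2 \leq |\omega| \leq 2$, and
$$
g(z) = S(z) - S(z/2) = \frac{1}{\ii \pi} \int_\R \psi(\omega) e^{\ii \omega z} \dd \omega
$$
is an odd Schwartz function. By telescoping, $\sum_{r \in \Z} g(2^r z) = \sign(z)$, and the series converges absolutely. Since $g$ is integrable and $|g(z)| \leq C|z|$, we also have $\int_{-1}^1 |g(2^x z)| \dd z \leq C 2^{-|x|}$ for all real $x$.

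Let $G_{l,p}(y) = \prod_j g(2^{p - l_j} y_j)$. Every $r \in \Z^d$ is uniquely of the form $(p - l_1,\dots,p - l_d)$ with $p \in \Z$ and $l \in \LL$. Consequently,
\begin{equation}
\label{expansion}
\sum_{l \in \LL} \int_\R G_{l,p}(y) \dd p = \int_0^1 \sum_{r \in \Z^d} \prod_{j=1}^d g(2^{r_j + \tau} y_j) \dd \tau = \Sgn(y).
\end{equation}
Moreover $\int |G_{l,p}| \dd |\nu| \leq C 2^{-\phi_l(p)}$. This allows us to integrate~(\ref{expansion}) term by term, and it bounds the contribution of the pairs $(l,p)$ with $p \notin I_l$ by the second term in the statement.

Now fix $l$ with $I_l = [p',p''] \neq \emptyset$ and write $i = i(l)$. In the Fourier integral of $\prod_j g(z_j)$, write the frequency as $\omega \theta$ with $\omega \in \R$ and $\theta \in E_i$. The Jacobian is $|\omega|^{d-1}$, so
$$
\prod_{j=1}^d g(z_j) = \int_{E_i} \rho_\theta(\theta^\top z) \dd \theta, \qquad \mbox{where} \qquad \rho_\theta(u) = \frac{1}{(\ii \pi)^d} \int_\R |\omega|^{d-1} \prod_{j=1}^d \psi(\omega \theta_j) \, e^{\ii \omega u} \dd \omega.
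$$
As $\theta_i = 1$, only $1/2 \leq |\omega| \leq 2$ contributes. Hence $\rho_\theta = 0$ unless $\max_j |\theta_j| \leq 4$, and the $\rho_\theta$ form a bounded family of Schwartz functions of bandwidth two. The product of the $d$ odd factors has the parity of $d$. It follows that $\rho_\theta$ is real, and that it is odd when $d$ is odd. With $v_j = 2^{-l_j} \theta_j$, we obtain
$$
\int_{I_l} G_{l,p}(y) \dd p = \int_{E_i} R_\theta(v^\top y) \dd \theta, \qquad \mbox{where} \qquad R_\theta(u) = \int_{p'}^{p''} \rho_\theta(2^p u) \dd p
$$
is a real Schwartz function of bandwidth $2^{1+p''}$.

By~(\ref{phi}), $p'' - p' \leq 4dq$, whence $\|R'_\theta\|_1 \leq (p'' - p') \|\rho'_\theta\|_1 \leq Cq$. When $d$ is odd, $\rho_\theta(0) = 0$ and we use instead
$$
R'_\theta(u) = \frac{\rho_\theta(2^{p''} u) - \rho_\theta(2^{p'} u)}{u \log 2}, \qquad \|R'_\theta\|_1 \leq \frac{2}{\log 2} \int_\R \left| \frac{\rho_\theta(u)}{u} \right| \dd u \leq C.
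$$
In both cases $\|R'_\theta\|_1 \leq C q^{\kappa - d + 1}$, so that the pairs $(l,p)$ with $p \in I_l$ contribute at most $C q^{\kappa - d + 1} \Delta$ for this $l$. Finally, $I_l \neq \emptyset$ implies $\max_j l_j \leq 2dq$ by~(\ref{phi}). Since one coordinate of $l$ is zero, there are at most $C q^{d-1}$ such $l$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_unif}}

\begin{proof}[\bf Proof of Theorem~\ref{thm_unif}~(i).]
Let $q$ be the largest integer with $2^q \leq c_0 (m')^{1/(d-1)}$, where $c_0 \in (0,1)$ is a constant chosen below. If $q < 1$, then $m'$ is bounded and the claim holds for $C$ large. Otherwise, take $I_l = \{p : \max_j |p - l_j| \leq q\}$, so that $p \leq q$ and $\phi_l(p) \leq dq$ on $I_l$. Reindexing as in~(\ref{expansion}),
$$
\sum_{l \in \LL} \int_{\R \setminus I_l} 2^{-\phi_l(p)} \dd p = \int_0^1 \sum_{r \in \Z^d} \1\Big( \max_j |r_j + \tau| > q \Big) \prod_{j=1}^d 2^{-|r_j + \tau|} \dd \tau \leq C 2^{-q}.
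$$
Every direction is within an angle $\Lambda c_0 2^{-q}$ of $A$. For $c_0$ small enough, every $v \in E_i \cap [-5,5]^d$ is therefore within $2^{-q}/(6d)$ of a multiple $v' \in E_i$ of an element of $A$. Lemma~\ref{sampling}, with $B = 2^{q+1}$, $\sigma_j = 1$, $M_j = M = 2^q$ and $J = 2$, shows that Lemma~\ref{decomposition} applies with $\Delta = 2\|\nu\|_A + C 2^{-2q}$. Thus $|\int \Sgn \dd\nu| \leq C (q^\kappa \|\nu\|_A + 2^{-q})$ for all $\nu \in \MM$, and we conclude by~(\ref{reduction}).
\end{proof}

The lower bounds use the following remark. Let $h$ be a function vanishing outside the unit ball, with $|h| \leq 1$ and $\int h = 0$. Then $1 + h(2y_1 - 1,\dots,2y_d - 1)$ is the density on $[0,1]^d$ of a law $P_h \in \PP$. The indicator of a box $Q$ with sides parallel to the axes is, almost everywhere, a signed sum of $2^d$ indicators of orthants, so
\begin{equation}
\label{box}
\|P_h - P_U\|_\OO \geq 4^{-d} \left| \int_Q h(y) \dd y \right|.
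\end{equation}
We call $h$ a {\em ghost} for $A$ if the image of $h(y) \dd y$ under $y \mapsto a^\top y$ is zero for all $a \in A$. In that case $\int h = 0$ holds automatically and $\|P_h - P_U\|_A = 0$. Describing ghosts through weighted polynomials is classical \citep{Lou84,Nat86}. What we need are bounded ghosts with a large integral over a box.

\begin{proof}[\bf Proof of Theorem~\ref{thm_unif}~(ii).]
Let $L \geq 2$ be even and let $\mathcal{C}_L$ be the Gegenbauer polynomial of degree $L$ and parameter $d$. From \citet[Sections~4.7 and~7.33]{Sze75},
\begin{equation}
\label{gegenbauer}
\mathcal{C}_L(1) \geq c L^{2d-1}, \qquad |\mathcal{C}_L(0)| \geq c L^{d-1}, \qquad \sup_{|u| \leq 1} (1-u^2)^{d/2} |\mathcal{C}_L(u)| \leq C L^{d-1}.
\end{equation}
For $a,b \in \Smc_d$, define
$$
h_a(y) = (1 - \|y\|^2)_+^{d/2} \, \frac{\mathcal{C}_L(a^\top y)}{\mathcal{C}_L(0)} \qquad \mbox{and} \qquad \Gamma(a,b) = \frac{\mathcal{C}_L(a^\top b)}{\mathcal{C}_L(1)}.
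$$
By~(\ref{gegenbauer}) and $|a^\top y| \leq \|y\|$, we have $|h_a| \leq C_2$ and $|\Gamma(a,b)| \leq C \{L \angle(a,b)\}^{-d}$.

The projection of $h_b$ on $a$ is $\Gamma(a,b)$ times that of $h_a$. To see this, let $Z$ be uniform on the unit sphere of $\R^{2d+2}$, and regard $a$ and $b$ as points of that sphere. The first $d$ coordinates of $Z$ have density proportional to $(1 - \|y\|^2)_+^{d/2}$, and $z \mapsto \mathcal{C}_L(b^\top z)$ is a spherical harmonic of degree $L$. Its average over the rotations fixing $a$ is a zonal harmonic, hence a multiple of $\mathcal{C}_L(a^\top z)$. Evaluation at $z = a$ gives $\E\{\mathcal{C}_L(b^\top Z) \mid a^\top Z\} = \Gamma(a,b) \, \mathcal{C}_L(a^\top Z)$, as required.

Put $\varrho = \Lambda^{-1} m^{-1/(d-1)}$ and $e_1 = (1,0,\dots,0)^\top$. If $e_1$ makes an angle of at least $\varrho/4$ with all elements of $A$, let $a_0 = e_1$. Otherwise, let $a_0$ be a direction at angle exactly $\varrho/4$ from the element of $A$ closest to $e_1$. In both cases $\angle(a_0,e_1) \leq \varrho/2$, and the angles between distinct elements of $A' = A \cup \{a_0\}$ are at least $\varrho/4$. By comparison of areas, at most $C 2^{r(d-1)}$ elements of $A'$ lie within an angle $2^r \varrho$ of a given one. Summing over dyadic shells,
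$$
\max_{a \in A'} \sum_{b \in A' \setminus \{a\}} |\Gamma(a,b)| \leq C \sum_{r \geq 0} 2^{r(d-1)} (L 2^r \varrho)^{-d} \leq C (L \varrho)^{-d}.
$$
Take for $L$ the smallest even integer above $C_3/\varrho$, with $C_3$ so large that this bound is at most $\vartheta = \min\{1/2, 1/(8C_2)\}$. The matrix $\Gamma$ is symmetric with unit diagonal. By a Neumann series, the system
$$
\sum_{b \in A} \Gamma(a,b) \beta_b = \Gamma(a,a_0), \qquad a \in A,
$$
thus has a solution with $\sum_b |\beta_b| \leq 2 \vartheta$. Then $h = h_{a_0} - \sum_{b \in A} \beta_b h_b$ is a ghost for $A$, and $|h - h_{a_0}| \leq 1/4$.

The polynomial $\mathcal{C}_L/\mathcal{C}_L(0)$ equals one at zero and is bounded by $C$ on $[-3/4,3/4]$. By Bernstein's inequality for polynomials, its derivative is bounded by $CL \leq C/\varrho$ on $[-1/2,1/2]$. The last $d-1$ coordinates of $a_0$ are at most $\varrho/2$ in absolute value, so $|a_0^\top y| \leq d c_1 \varrho$ on the box $Q = [-c_1 \varrho, c_1 \varrho] \times [-c_1,c_1]^{d-1}$. For a small enough constant $c_1$, it follows that $h_{a_0} \geq 1/2$ and $h \geq 1/4$ on $Q$. Applying~(\ref{box}) to $h/(C_2 + 1)$ gives a law at distance at least $c \varrho$ from $P_U$.
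\end{proof}

\subsection{Proof of Theorem~\ref{thm_opt}}

The notation is that of Section~\ref{design}. We first count the cells and show that any set of directions meeting all of them satisfies the desired inequality.

\begin{lem}
\label{cells}
Let $q \geq 1$. Whenever the interval $I_l$ in~(\ref{Il}) is nonempty,
\begin{equation}
\label{count}
\min_{j \neq i(l)} M_{l,j} \geq 2^{\gamma q} \qquad \mbox{and} \qquad \prod_{j \neq i(l)} M_{l,j} \leq 2^{(d-1)q - |l|/(d+1)}.
\end{equation}
There are at most $C_1 2^{(d-1)q}$ cells of order $q$. If each of them contains a multiple of an element of $A$, then, for all $P_1,P_2 \in \PP$,
$$
\|P_1 - P_2\|_\OO \leq C \left( q^\kappa \|P_1 - P_2\|_A + 2^{-dq} \right).
$$
\end{lem}

\begin{proof}
The first inequality in~(\ref{count}) is immediate if $|l| \geq q$. If $|l| < q$, then $\phi_l(q) = dq - |l|$, so that $p_l \geq q$ and $\log_2 M_{l,j} \geq q - |l| + \gamma |l| \geq \gamma q$.

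For the second one, write $i = i(l)$ and $x_j = p_l - l_j$. Then $|l|/d = x_i - d^{-1} \sum_j x_j$. Since $x_+ - x/d \leq (1 - 1/d)|x|$ for $d \geq 2$,
$$
\sum_{j \neq i} (x_j)_+ + \frac{|l|}{d} \leq \sum_{j=1}^d \left\{ (x_j)_+ - \frac{x_j}{d} \right\} \leq \left( 1 - \frac{1}{d} \right) \phi_l(p_l) \leq (d-1) q + \gamma |l|.
$$
Hence $\sum_{j \neq i} \log_2 M_{l,j} \leq (d-1)q - (1/d - d\gamma)|l|$, and $1/d - d\gamma = 1/(d+1)$. The bound on the number of cells follows because $\sum_{l \in \LL} 2^{-|l|/(d+1)} < \infty$.

We now apply Lemma~\ref{decomposition}. By~(\ref{phi}), $|l| \leq d \phi_l(p)$, and as $\gamma d \leq 1/2$, we have $\phi_l \leq 2dq$ on $I_l$. The $j$th side of a cell associated with $l$ has length at most $2^{-l_j}/(6 d M_{l,j})$. The assumptions of Lemma~\ref{sampling} are thus satisfied at every $v^0 \in E_{i(l)}$ with $|v^0_j| \leq 4 \cdot 2^{-l_j}$ for all $j$, on taking
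$$
B = 2^{p_l + 1}, \qquad \sigma_j = 2^{-l_j}, \qquad M_j = M_{l,j}, \qquad M = 2^{\gamma q}.
$$
With $J = (d+1)/\gamma$, we may therefore use $\Delta = 2 \|\nu\|_A + C 2^{-(d+1)q}$.

It remains to bound the discarded terms. Outside $I_l$, we have $\phi_l > dq + \gamma |l|$. The interval $[0,\max_j l_j]$ has length at most $|l|$, and on each of the two complementary half-lines $\phi_l$ is affine with slope $\pm d$. Hence
$$
\sum_{l \in \LL} \int_{\R \setminus I_l} 2^{-\phi_l(p)} \dd p \leq \sum_{l \in \LL} \left( |l| + \frac{2}{d \log 2} \right) 2^{-dq - \gamma |l|} \leq C 2^{-dq}.
$$
Lemma~\ref{decomposition} and~(\ref{reduction}) complete the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm_opt}~(i).]
If $m < C_1 2^{d-1}$, the claim holds for $C$ large. Otherwise, the integer $q$ defining $A_m^\star$ satisfies $cm \leq 2^{(d-1)q} \leq m/C_1$, and the claim is Lemma~\ref{cells}.
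\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm_opt}~(ii).]
Let $L$ be the smallest positive integer with $L^{d-1} \geq d!\, m$. Consider $h(y) = (1 - \|y\|^2)_+^L \, T(y)$, where $T$ is a real polynomial of total degree at most $L$. For $|u| < 1$, the integral of $h$ over the hyperplane $a^\top y = u$ equals
$$
(1 - u^2)^{L + (d-1)/2} \int_{z \perp a,\ \|z\| \leq 1} T\left( ua + \sqrt{1-u^2} \, z \right) (1 - \|z\|^2)^L \dd z.
$$
Terms of odd degree in $z$ integrate to zero, so the last integral is a polynomial in $u$ of degree at most $L$. Being a ghost for $A$ thus imposes at most $m(L+1)$ linear conditions on $T$. Since
$$
\binom{L+d}{d} > \frac{(L+1) L^{d-1}}{d!} \geq m(L+1),
$$
some nonzero $T$ satisfies them all. Normalize it so that $\max_{\|y\| \leq 1/2} |T(y)| = 1$. Then $H = \max |h| \geq (3/4)^L$.

Chebyshev's bound on the growth of polynomials, applied on lines through the origin, gives $|T| \leq 4^L$ on the unit ball. A point $y^0$ with $|h(y^0)| = H$ must therefore satisfy $1 - \|y^0\|^2 \geq 3/16$. On the ball, $h$ is a polynomial of degree at most $3L$, and Bernstein's inequality on the chords through $y$ yields
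$$
\|\nabla h(y)\| \leq 3 L H (1 - \|y\|^2)^{-1/2}, \qquad \|y\| < 1.
$$
Consequently, $h$ has constant sign and $|h| \geq H/2$ on a cube of side $c/L$ centered at $y^0$. Applying~(\ref{box}) to $h/H$ gives a law at distance at least $c L^{-d} \geq c\, m^{-d/(d-1)}$ from $P_U$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm_opt}~(iii).]
Each $W_j$ has density $|x|^{-d/(d+1)}/\{2(d+1)\}$ on $[-1,1]$. Consider a cell of order $q$ associated with $l$, write $i = i(l)$, and condition on a value of $W_i$ in $[1/10,1/5]$. The vector $W/W_i$ lies in the cell when each $W_j$, $j \neq i$, falls in a certain subinterval of $[-2^{-l_j},2^{-l_j}]$ of length at least $c 2^{-l_j}/M_{l,j}$. On that subinterval, the density is at least $c 2^{l_j d/(d+1)}$. By~(\ref{count}), the cell thus contains a multiple of $W$ with probability at least
$$
c\, 2^{-|l|/(d+1)} \prod_{j \neq i} M_{l,j}^{-1} \geq c\, 2^{-(d-1)q}.
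$$
The probability that some cell is missed by all $m$ directions is then at most
$$
C_1 2^{(d-1)q} \exp\{ - c\, m 2^{-(d-1)q} \}.
$$
Let $q$ be the largest integer with $2^{(d-1)q} \leq c_0 m/\log m$. For a small enough constant $c_0$, the last bound is at most $1/m$, and Lemma~\ref{cells} gives the claim if $q \geq 1$. If $q < 1$, then $m$ is bounded and the claim holds for $C$ large.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm_rates} and Proposition~\ref{prop_random}}

Two more lemmas are needed. The first accounts for the logarithm in $\delta_n$. It is a form, for bounded densities, of the instability discovered by \citet{Zai94}.

\begin{lem}
\label{logarithm}
For all large $n$, there exists $P \in \PP$ with $\|P - P_U\|_{\Smc_d} \leq n^{-1/2}$ and $\|P - P_U\|_\OO \geq c\, \delta_n$.
\end{lem}

\begin{proof}
Let $r = n^{-1/(4d)}$, assumed smaller than $1/4$, and let $\chi$ and $S$ be as in~(\ref{S}). Let $\mu$ be the signed measure on $\R$ with density $\{\chi(y/r) - \chi(y/r^2)\}/y$. This density is odd, bounded by $r^{-2}$ and supported in $[-2r,2r]$. It has the sign of $y$ and equals $1/y$ for $2r^2 \leq |y| \leq r$. Considering the orthant with corner at the origin, we get $\|\mu^{\otimes d}\|_\OO \geq c (\log n)^d$.

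The Fourier transform of $\mu$ is $\ii \pi S_r$, where $S_r(\omega) = S(r\omega) - S(r^2 \omega)$. The function $S_r$ is an odd Schwartz function, and its supremum and total variation are bounded by $C$. Since $|S(z)| \leq Cz$ and $|S(z) - 1| \leq C/z$ for $z > 0$, we also have $\int_0^\infty |S_r(\omega)| \omega^{-1} \dd \omega \leq C \log n$. By Fourier inversion, for $a \in \Smc_d$ and $b \in \R$,
$$
\left| \mu^{\otimes d}\{y : a^\top y \leq b\} \right| = \frac{\pi^{d-1}}{2} \left| \int_\R \prod_{j=1}^d S_r(a_j \omega) \, \frac{e^{-\ii \omega b}}{\omega} \dd \omega \right|.
$$
This is at most $C \log n$ for any $d$. If $d$ is even, the product is even, so only $\sin(\omega b)/\omega$ contributes. The primitive of that function vanishing at zero is bounded uniformly in $b$, and the product has total variation at most $C$. An integration by parts then gives the bound $C$.

In both cases $\|\mu^{\otimes d}\|_{\Smc_d} \leq C_4 (\log n)^{d - \kappa}$ for some $C_4 \geq 1$. The measure
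$$
C_4^{-1} n^{-1/2} (\log n)^{\kappa - d} \mu^{\otimes d}
$$
has a density bounded by $n^{-1/2} r^{-2d} = 1$. Translating it to the center of the cube and adding $P_U$ gives the required law.
\end{proof}

\begin{lem}
\label{power}
Let $A_n$ be any deterministic sequence of sets of directions.
\begin{enumerate}[(i)]
\item If $\sqrt{n} \|P_{1,n} - P_{2,n}\|_{A_n} \to \infty$, the power of the test based on $A_n$ tends to one.
\item Let $Q_n \in \PP$ satisfy $\|Q_n - P_U\|_{A_n} \leq n^{-1/2}$, and let $w_n \in [0,1]$ tend to zero. Against $P_{1,n} = P_U$ and $P_{2,n} = (1 - w_n) P_U + w_n Q_n$, the power tends to $\alpha_N$.
\end{enumerate}
\end{lem}

\begin{proof}
Half-spaces form a Vapnik--\v Chervonenkis class. Theorem~2.14.1 of \citet{vanWel96} for second moments, together with Doob's inequality, therefore gives, for any i.i.d.\ pairs $(G_i,Y_i)$ in $\R \times \R^d$,
\begin{equation}
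\label{maximal}
\E \max_{k \leq n} \sup_{f \in \HH} \left| \frac{1}{\sqrt{n}} \sum_{i=1}^k \left[ G_i f(Y_i) - \E\{G_1 f(Y_1)\} \right] \right| \leq C (\E G_1^2)^{1/2}.
\end{equation}
We apply it separately before and after the change-point. Note also that
\begin{equation}
\label{drift}
\E\, \D_n(s,f) = \sqrt{n} \, \lambda_n(s \wedge t) \{1 - \lambda_n(s \vee t)\} \int f \dd (P_{1,n} - P_{2,n}).
\end{equation}

(i) By~(\ref{maximal}) with $G_i = 1$ and with $G_i = \xi_i^{(j)}$, the suprema of $|\D_n - \E\, \D_n|$ and of $|\check{\D}_n^{(j)}|$ are bounded in probability. By~(\ref{drift}), $V_n$ then tends to infinity in probability, while its replicates do not.

(ii) Let $Y_i \sim P_U$, $Y'_i \sim Q_n$ and $B_i \sim \mathrm{Bernoulli}(w_n)$ all be independent, and independent of the multipliers. Realize the sample as $X_i = Y'_i$ if $i > \ip{nt}$ and $B_i = 1$, and as $X_i = Y_i$ otherwise. Then $f(X_i) - f(Y_i) = B_i \{f(Y'_i) - f(Y_i)\}$ after the change-point. By~(\ref{maximal}) with $G_i = B_i$ and by~(\ref{drift}), replacing the $X_i$ by the $Y_i$ changes $\D_n(s,f_{a,b})$ by at most $w_n + O_P(\sqrt{w_n})$, uniformly in $s$, $b$ and $a \in A_n$. The same replacement changes $\P_n f$ by at most $n^{-1} \sum_i B_i = o_P(1)$. By~(\ref{maximal}) with $G_i = \xi_i^{(j)} B_i$, it thus changes $\check{\D}_n^{(j)}$ by $o_P(1)$, uniformly. Hence $V_n$ and its replicates differ by $o_P(1)$ from their versions computed from the i.i.d.\ sample $Y_1,\dots,Y_n$.

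For that sample, \citet[Theorem~2 and proof of Proposition~1]{HolKojQue13} show that the $N+1$ processes converge jointly in $\ell^\infty([0,1] \times \HH)$ to independent copies of a tight centered Gaussian process $\D$, with covariance $(s \wedge s' - ss') \, \mathrm{cov}\{f(Y_1),f'(Y_1)\}$. The paths of $\D$ are uniformly continuous for its standard deviation semimetric. As $\E |f_{a,b}(Y_1) - f_{a',b}(Y_1)| \leq C \|a - a'\|$, they are uniformly continuous in $(s,a)$, uniformly in $b$.

Every subsequence has a further subsequence along which the closure of $A_n$ converges in the Hausdorff metric to a nonempty compact set $A$. The maps sending $\D_n$ to $V_n$ are $1$-Lipschitz for the uniform norm. Along the subsequence, they converge at every path $z$ with the above continuity to
$$
\Psi(z) = \sup_s \sup_{a \in A,\, b} |z(s,f_{a,b})| \qquad \mbox{or} \qquad \Psi(z) = \int_0^1 \sup_{a \in A,\, b} |z(s,f_{a,b})| \dd s,
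$$
according to the statistic used. By the extended continuous mapping theorem \citep[Theorem~1.11.1]{vanWel96}, $(V_n,\check V_n^{(1)},\dots,\check V_n^{(N)})$ converges weakly along the subsequence to a vector of independent copies of $\Psi(\D)$.

The law of $\Psi(\D)$ is continuous. Indeed, $\Psi$ is a continuous seminorm, so the c.d.f.\ of $\Psi(\D)$ is log-concave \citep{Bor74}. It is positive on $(0,\infty)$, because zero belongs to the support of $\D$, and it is therefore continuous there. There is no atom at zero either: if $f$ is the indicator of a half-space with direction in $A$ whose boundary passes through the center of the cube, then $\Psi(\D) \geq |\int_0^1 \D(s,f) \dd s|$, and this integral is a nondegenerate normal variable. The number of $j$ with $\check V_n^{(j)} \geq V_n$ is thus asymptotically uniform on $\{0,\dots,N\}$. The power tends to $\alpha_N$ along the subsequence, and hence along the whole sequence.
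\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm_rates}.]
In each case, denote by $A_n$ the set of directions and by $r_n$ the stated rate. In cases (i)--(iii), for large $n$ and all $P_1,P_2 \in \PP$,
$$
\|P_1 - P_2\|_\OO \leq C \left\{ (\log n)^\kappa \|P_1 - P_2\|_{A_n} + r_n \right\}.
$$
This follows from Theorem~\ref{thm_opt}~(i) with $m = n$ in case~(i), from Theorem~\ref{thm_unif}~(i) with $m' = m_n \wedge n^d$ in case~(ii), and from Theorem~\ref{thm_opt}~(i) with $m = m_n \wedge n$ in case~(iii). If $\|P_{1,n} - P_{2,n}\|_\OO \geq \vep_n$ and $\vep_n/r_n \to \infty$, we deduce that $\sqrt{n} \|P_{1,n} - P_{2,n}\|_{A_n} \geq c\, \vep_n/\delta_n$ for large $n$. Statement~(a) then follows from Lemma~\ref{power}~(i).

In all four cases and for large $n$, there exists $Q_n \in \PP$ with
$$
\|Q_n - P_U\|_{A_n} \leq n^{-1/2} \qquad \mbox{and} \qquad \|Q_n - P_U\|_\OO \geq c_2 r_n
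$$
for a constant $c_2 > 0$. It is given by Lemma~\ref{logarithm} when $\delta_n \geq r_n/2$, and by Theorem~\ref{thm_unif}~(ii) or Theorem~\ref{thm_opt}~(ii) otherwise. Statement~(b) follows from Lemma~\ref{power}~(ii) with $w_n = \vep_n/(c_2 r_n)$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop_random}.]
Let $\beta = \eta/(2d+2)$, $\varrho_n = n^{-\beta} m_n^{-1/(d-1)}$ and $L_n = n^\beta/\varrho_n$. The probability that $A_n$ contains a direction within an angle $\varrho_n$ of $a$, averaged over $a$ uniform on $\Smc_d$, is at most $C m_n \varrho_n^{d-1}$, which tends to zero. There are thus deterministic directions $a_n$ for which this probability tends to zero. If each element of $A_n$ is uniformly distributed, we can and do take $a_n = e_1$.

With $\chi$ as in~(\ref{S}), let $h_n(y) = \chi(2\|y\|) \sin(L_n a_n^\top y)$. This function is odd, bounded by one and supported in the unit ball, so $Q_n = P_{h_n}$ belongs to $\PP$. Suppose that $\angle(a,a_n) \geq \varrho_n$. The component of $a_n$ orthogonal to $a$ then has length at least $2\varrho_n/\pi$. Integrating by parts $J$ times in the direction of that component shows that the integral of $h_n$ over any hyperplane orthogonal to $a$ is at most $C_J (L_n \varrho_n)^{-J} = C_J n^{-\beta J}$ in absolute value. Taking $J > 1/(2\beta)$, we conclude that $\|Q_n - P_U\|_{A_n} \leq n^{-1/2}$ with probability tending to one.

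Define $P_{1,n}$ and $P_{2,n}$ as in Lemma~\ref{power}~(ii), with $w_n = n^{-\beta}$. That lemma holds for every deterministic sequence of sets satisfying its assumption, so the convergence is uniform over such sets. Conditioning on $A_n$ shows that the power tends to $\alpha_N$.

Finally, for large $n$, we have $h_n \geq 1/2$ on a cube of side $c/L_n$ centered at $\pi a_n/(2L_n)$. By~(\ref{box}),
$$
\|P_{1,n} - P_{2,n}\|_\OO \geq c\, n^{-\beta} L_n^{-d} = c\, n^{-(2d+1)\beta} m_n^{-d/(d-1)}.
$$
When $a_n = e_1$, the box $[0,\pi/L_n] \times [-c,c]^{d-1}$ gives instead the lower bound $c\, n^{-\beta}/L_n = c\, n^{-3\beta} m_n^{-1/(d-1)}$. Both claims follow because $(2d+1)\beta < \eta$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Barron(1992)]{Bar92}
A.~R. Barron. Neural net approximation. In {\em Proceedings of the Seventh Yale Workshop on Adaptive and Learning Systems}, 69--72, 1992.

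\bibitem[B\'elisle et~al.(1997)]{BelMasRan97}
C.~B\'elisle, J.-C. Mass\'e and T.~Ransford. When is a probability measure determined by infinitely many projections? {\em Ann. Probab.}, 25:767--786, 1997.

\bibitem[Beran and Millar(1986)]{BerMil86}
R.~Beran and P.~W. Millar. Confidence sets for a multivariate distribution. {\em Ann. Statist.}, 14:431--443, 1986.

\bibitem[Bobkov and G\"otze(2024)]{BobGot24}
S.~G. Bobkov and F.~G\"otze. Quantified Cram\'er--Wold continuity theorem for the Kantorovich transport distance. arXiv:2412.10276, 2024.

\bibitem[Borell(1974)]{Bor74}
C.~Borell. Convex measures on locally convex spaces. {\em Ark. Mat.}, 12:239--252, 1974.

\bibitem[Cuesta-Albertos et~al.(2006)]{CueFraRan06}
J.~A. Cuesta-Albertos, R.~Fraiman and T.~Ransford. Random projections and goodness-of-fit tests in infinite-dimensional spaces. {\em Bull. Braz. Math. Soc.}, 37:477--501, 2006.

\bibitem[D\~ung et~al.(2018)]{DunTemUll18}
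D.~D\~ung, V.~Temlyakov and T.~Ullrich. {\em Hyperbolic Cross Approximation}. Birkh\"auser, 2018.

\bibitem[Gombay and Horv\'ath(1999)]{GomHor99}
E.~Gombay and L.~Horv\'ath. Change-points and bootstrap. {\em Environmetrics}, 10:725--736, 1999.

\bibitem[Holmes et~al.(2013)]{HolKojQue13}
M.~Holmes, I.~Kojadinovic and J.-F. Quessy. Nonparametric tests for change-point detection \`a la Gombay and Horv\'ath. {\em J. Multivariate Anal.}, 115:16--32, 2013. arXiv:1206.4937.

\bibitem[Khalfin and Klebanov(1994)]{KhaKle94}
L.~A. Khalfin and L.~B. Klebanov. A solution of the computer tomography paradox and estimating the distances between the densities of measures with the same marginals. {\em Ann. Probab.}, 22:2235--2241, 1994.

\bibitem[Klebanov and Rachev(1996)]{KleRac96}
L.~B. Klebanov and S.~T. Rachev. Proximity of probability measures with common marginals in a finite number of directions. In {\em Distributions with Fixed Marginals and Related Topics}, IMS Lecture Notes Monogr. Ser. 28, 1996.

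\bibitem[Lester and S{\o}rensen(2026)]{LesSor26}
C.~G. Lester and R.~H. S{\o}rensen. How many sorted projections determine any $n$ points in $k$ dimensions? arXiv:2611.06470, 2026.

\bibitem[Logan(1975)]{Log75}
B.~F. Logan. The uncertainty principle in reconstructing functions from projections. {\em Duke Math. J.}, 42:661--706, 1975.

\bibitem[Louis(1984)]{Lou84}
A.~K. Louis. Orthogonal function series expansions and the null space of the Radon transform. {\em SIAM J. Math. Anal.}, 15:621--633, 1984.

\bibitem[Maiorov(1999)]{Mai99}
V.~E. Maiorov. On best approximation by ridge functions. {\em J. Approx. Theory}, 99:68--94, 1999.

\bibitem[Natterer(1986)]{Nat86}
F.~Natterer. {\em The Mathematics of Computerized Tomography}. Teubner and Wiley, 1986.

\bibitem[Niles-Weed and Shkrob(2026)]{NilShk26}
J.~Niles-Weed and J.~Shkrob. Nearly sharp comparison results for sliced and max-sliced Wasserstein distances. arXiv:2608.13374, 2026.

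\bibitem[Oskolkov(2008)]{Osk08}
K.~I. Oskolkov. Linear and nonlinear methods of relief approximation. {\em J. Math. Sci.}, 155:129--152, 2008.

\bibitem[Petrushev(1998)]{Pet98}
P.~P. Petrushev. Approximation by ridge functions and neural networks. {\em SIAM J. Math. Anal.}, 30:155--189, 1998.

\bibitem[Szeg\H{o}(1975)]{Sze75}
G.~Szeg\H{o}. {\em Orthogonal Polynomials}, fourth edition. American Mathematical Society, 1975.

\bibitem[van~der Vaart and Wellner(1996)]{vanWel96}
A.~W. van~der Vaart and J.~A. Wellner. {\em Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem[Zaitsev(1994)]{Zai94}
A.~Yu. Zaitsev. Non-stability of the inversion of the Radon transform. {\em Zap. Nauchn. Sem. POMI}, 216:76--85, 1994. English translation: {\em J. Math. Sci.}, 88:53--58, 1998.

\end{thebibliography}

\end{document}
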